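# HOW TO CONTINUE A HILL PLOT BEYOND THE SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the logarithmic axis of the altHill plot, the quantile exceeded with probability $n^{-x}$, $x>1$, lies beyond the edge of the picture. Continuing the plot horizontally can miss this quantile even when there is no noise. We assume instead that the log quantile, as a function of the log return period, is holomorphic and of polynomial growth in a sector, up to a remainder of power order. This covers the Hall class, logarithmically perturbed Pareto tails, and the log-gamma, $g$-and-$h$, lognormal and normal laws. For independent or geometrically $\beta$-mixing data we show that the minimax relative error is $n^{-\kappa(x)+o(1)}$, with an explicit $\kappa(x)>0$ for every $x\ge1$. We also find, with the exact constant, how far consistent extrapolation reaches. In a natural scale of classes defined by bounds on derivatives, only the analytic classes admit a polynomial rate.

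*Key words and phrases.* Hill plot, extreme quantiles, minimax rate, analytic continuation, harmonic measure.

## 1. Introduction

Dikes, reinsurance contracts and capital requirements are designed against events rarer than anything on record. Much of the interest in the tail index comes from its use in extrapolating to such events.

Let $X_1,\dots,X_n$ be observations from a stationary sequence with marginal distribution $F$, ordered as $X_{(1)}\ge\dots\ge X_{(n)}$. Write
$$U(t):=F^{\leftarrow}(1-1/t),\qquad q(u):=\log U(e^u),\qquad L:=\log n .$$
The quantile exceeded with probability $n^{-x}$ is $\exp q(xL)$. A small absolute error in $q$ is therefore a small relative error in the quantile.

If $1-F$ is regularly varying with index $-1/\gamma$, then $q(u+v)-q(u)\to\gamma v$ as $u\to\infty$. The slope $\gamma$ is commonly estimated by the Hill estimator
$$H_{k,n}:=\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k+1)}} .$$
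Drees, de Haan and Resnick (2000) showed that, under a second order condition, these values are better displayed against $\theta=\log k/\log n$ than against $k$. This display is the altHill plot of Resnick and Stărică (1997).

The same axis is the natural one for extrapolation. For $j<k$,
$$\log\frac{X_{(j+1)}}{X_{(k+1)}}=H_{k,n}-H_{j,n}+\sum_{i=j}^{k-1}\frac{H_{i,n}}{i+1}, \tag{1.1}$$
so increments of $q$ are essentially $L$ times areas under the altHill plot. The level $n^{-x}$ sits at $\theta=1-x$. Estimating a quantile beyond the sample thus amounts to continuing the plot to negative $\theta$.

The estimator of Weissman (1978) continues the plot horizontally. This gives a polynomial rate in the Hall class, where $U(t)=ct^\gamma(1+O(t^{-\delta}))$. See de Haan and Ferreira (2006, Chapter 4) for the asymptotic theory and Caeiro and Gomes (2008) for bias reduction. Hall and Welsh (1984), Drees (2001) and Novak (2014) give lower bounds in models of this kind.

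Matters are different when the second order parameter $\rho$ is zero. This is the case of the "Hill horror plots" of Resnick (1997), and of the $g$-and-$h$ laws used for operational risk (Degen et al., 2007). Take the example $U(t)=t\log t$ of Drees et al. (2000), for which $q(u)=u+\log u$. The exact tangent to $q$ at any level $u\le L$ overshoots the quantile at level $n^{-x}$ by a factor of at least $e^{x-1}/x$. Albert, Dutfoy and Girard (2020) study such extrapolation errors in general.

The closest earlier work is that of de Valk (2016), who proposed the regime $n^{-x}$ and treated it by assuming extended regular variation of $q$. It was continued by de Valk and Cai (2018) and by Albert, Dutfoy, Gardes and Girard (2020). These methods fit a finite-dimensional limit model, whose approximation error typically decays, if at all, as a power of $\log n$. We know of no published result giving a polynomial rate beyond the sample over a nonparametric class that contains all the tails just mentioned.

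For each of these tails, $q$ extends holomorphically to a half-plane, either exactly or up to a remainder $O(e^{-\delta u})$. We take this as the model, assume polynomial growth of the extension, and allow any narrower sector in place of the half-plane. For independent or geometrically $\beta$-mixing observations we prove the following.

(i) The minimax relative error at level $n^{-x}$, $x\ge1$, is $n^{-\kappa(x)+o(1)}$. The exponent is positive and explicit. If the angle and the growth order are known, it is attained without knowledge of $\delta$ (Theorem 1).

(ii) Uniformly consistent extrapolation stops at a sharp horizon (Corollary 1). For the half-plane with linear growth and no remainder, the horizon is the exceedance probability $p$ given by
$$\log\frac1p\sim\frac{(\log n)^2}{2\pi^2\log\log n}.$$

(iii) For a known class, the optimal exponent is attained by an explicit linear combination of log order statistics (Theorem 2). In the case just described, it gives no weight to the largest $n^{1-2/\pi-o(1)}$ observations.

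(iv) Analyticity is necessary for a polynomial rate in the scale of classes considered in Theorem 3.

Several of our tools come from the theory of analytic continuation. Fitting under a prescribed bound is treated by Miller (1970), and the formula in Theorem 2 is of Carleman–Goluzin–Krylov type (Aizenberg, 1993). Fractional power stability of continuation is classical; see Demanet and Townsend (2019) and Trefethen (2020), and Ibragimov (2001) for statistical versions. Batenkov et al. (2019) apply weighted potential theory (Saff and Totik, 1997) to the extrapolation of entire functions. Our lower bounds use Le Cam's two-point method, as in Donoho and Liu (1991). What is particular to tails is that the accuracy of the data varies by powers of $n$ along the plot. This leads to an obstacle problem, which we solve explicitly.

## 2. Results

Let $S(\varphi,c):=\{c+z: z\ne0,\ |\arg z|<\varphi\}$. Throughout,
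$$0<\varphi\le\pi/2,\qquad 0<\delta\le\infty,\qquad r\ge1,\qquad C\ge2 .$$
We write $F\in\mathcal A=\mathcal A(\varphi,\delta,r,C)$ if there is a function $g$, holomorphic on $S(\varphi,C)$ and real on the real axis, such that
$$|g(u)|\le C|u|^r\quad\text{on }S(\varphi,C),\qquad\quad |q(u)-g(u)|\le Ce^{-\delta u}\quad\text{for real }u>C. \tag{2.1}$$
For $\delta=\infty$ the second condition means $q=g$. No domain of attraction is assumed, and nothing is required of the quantiles below $U(e^C)$.

Let $\mathcal P=\mathcal P(\varphi,\delta,r,C)$ be the set of laws of stationary sequences with marginal in $\mathcal A$ and $\beta$-mixing coefficients $\beta(j)\le Ce^{-j/C}$. For $F\in\mathcal A$ it contains the iid law $P_F$.

The Hall class, which includes the Student, Fréchet, Burr and heavy tailed stable laws, satisfies (2.1) with linear $g$. Here are further examples.

**Proposition 1.** *Let $\ell$ be holomorphic on $\{|y|>c,\ |\arg y|<\vartheta\}$ for some $\vartheta\in(\pi/2,\pi)$, real on the real axis, and $o(|y|)$ as $|y|\to\infty$. Let $\alpha>0$ and $\gamma\ge0$. Then $F\in\mathcal A(\pi/2,\infty,1,C)$ for some $C$ if one of the following holds for all large real arguments:*

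(a) $q(u)=\gamma u+\ell(u)$;

(b) $1-F(e^y)=\exp(-\alpha y+\ell(y))$;

(c) *$\log X_1$ has density $\exp(-\alpha y+\ell(y))$.*

*The same conclusion holds for the gamma, Weibull, standard normal and lognormal laws, and for the $g$-and-$h$ laws with positive parameters.*

This covers $U(t)=t\log t$, the log-gamma laws, and tails such as $x^{-\alpha}(\log x)^{\lambda}$ or $x^{-\alpha}\exp\sqrt{\log x}$. If $U$ is multiplied by $1+O(t^{-\delta})$ in any of these examples, then (2.1) holds with that $\delta$.

We next define the exponent. For $0<y<1$, the sample determines $g(yL)$ to within roughly $n^{-Q(y)}$, where
$$Q(y):=\min\{\delta y,\ (1-y)/2\}.$$
The first term comes from the remainder in (2.1) and the second from sampling error. They balance at $a:=1/(1+2\delta)$, with $a=0$ if $\delta=\infty$.

Put $\sigma:=\pi/\varphi$ and let $\Psi$ be uniform on $(0,\pi/2)$. For $b>a$ define
$$V:=\Big(\frac{\sin^2\Psi}{b^\sigma-a^\sigma\cos^2\Psi}\Big)^{1/\sigma}. \tag{2.2}$$
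The mean $EV$ is continuous and strictly decreasing in $b$. It tends to $1/a>1$ as $b\downarrow a$ and is less than $1$ at $b=1$. From now on, $b\in(a,1)$ is the unique value for which $EV=1$. We set $w:=(b^\sigma-a^\sigma)^{1/2}$ and
$$\kappa(x)=\kappa_{\varphi,\delta}(x):=\tfrac12\,E(1-xV)^+,\qquad x\ge a. \tag{2.3}$$
This function is continuous, positive and decreasing. We show in Lemma 2 that
$$\kappa(x)\sim Kx^{-\sigma/2}\quad(x\to\infty),\qquad K:=\frac{2w}{\pi(\sigma+2)}. \tag{2.4}$$

Our estimator draws a holomorphic curve through a funnel around the empirical log quantile function
$$q_n(u):=\log X_{(\lceil ne^{-u}\rceil)},$$
where the logarithm of a nonpositive number is $-\infty$. Let $s:=\lceil\log L\rceil$. Denote by $\mathcal K_n(\varphi,d)$ the set of functions $h$ that are holomorphic on $S(\varphi,s)$, are real on the real axis, obey $|h(u)|\le s|u|^r$ on $S(\varphi,s)$, and satisfy
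$$|h(u)-q_n(u)|\le L^{r+2}\big(e^{-du}+e^{(u-L)/2}\big),\qquad 2s\le u\le L-5\log L. \tag{2.5}$$
Let $\hat d$ be the largest $d\in\{1/s,2/s,\dots,s\}$ for which $\mathcal K_n(\varphi,d)$ is nonempty, and put
$$\hat q_n(u):=\max\{h(u):h\in\mathcal K_n(\varphi,\hat d)\}.$$
If there is no such $d$, put $\hat q_n:=0$. By Montel's theorem the constraints define compact sets. For fixed $d$ the maximum is upper semicontinuous in the data, so $\hat q_n$ is measurable.

The estimator $\hat q_n$ depends on $\varphi$ and $r$, but not on $\delta$ or $C$. A second estimator $\tilde q_n$, which uses none of the four parameters, is defined in the same way with $\mathcal K_n(\arctan d,d)$ in place of $\mathcal K_n(\varphi,d)$ and $s$ in place of $r$.

**Theorem 1.** *Let $0<\epsilon<1$.*

(i) *As $n\to\infty$,*
$$\inf_{P\in\mathcal P}P\Big\{|\hat q_n(xL)-q(xL)|\le(xL)^{r+\epsilon}\,n^{-(1-\epsilon)\kappa(x)}\ \text{ for all }x\ge b\Big\}\to1 .$$

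(ii) *For every sequence $x_n\ge b$ and all estimators $T_n$,*
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal A}P_F\Big\{|T_n-q(x_nL)|\ge(x_nL)^{r-\epsilon}\,n^{-(1+\epsilon)\kappa(x_n)}\Big\}\ge\frac12 .$$

(iii) *For every $x\ge1$ there is an $\eta=\eta(\varphi,\delta,x)>0$ such that*
$$\sup_{P\in\mathcal P}P\{|\tilde q_n(xL)-q(xL)|>n^{-\eta}\}\to0 .$$

DISCUSSION:

(1) For fixed $x\ge b$, and in particular for every $x\ge1$, parts (i) and (ii) show that the minimax relative error is $n^{-\kappa(x)+o(1)}$. By (iii), a single estimator has a polynomial rate for all the examples above, whether light or heavy tailed.

(2) For the half-plane $\sigma=2$, and $EV=\frac{2}{\pi a}\arcsin(a/b)$. Hence
$$b=\frac{a}{\sin(\pi a/2)} .$$
If also $\delta=\infty$, then $b=2/\pi$ and
$$\kappa(x)=\frac1\pi\arcsin\frac{2}{\pi x}-\frac12\Big(x-\sqrt{x^2-4/\pi^2}\Big),\qquad x\ge2/\pi .$$
For example, $\kappa(1)\approx0.105$ and $\kappa(2)\approx0.051$.

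(3) In the Hall class, Weissman's estimator attains the exponent $\delta/(1+2\delta)=\kappa(a)$ at every $x\ge1$. The difference $\kappa(a)-\kappa(x)$ is the cost of not knowing that $g$ is linear.

(4) For $r=1$, both distributions used to prove (ii) have regularly varying tails. Assuming regular variation in addition would therefore not improve the rate.

Because Theorem 1 is uniform in $x$, it also shows how far one can extrapolate.

**Corollary 1.** *Let $t>0$ and*
$$x_n:=\Big(\frac{t\log n}{\log\log n}\Big)^{2/\sigma},\qquad t^*:=\frac{K\sigma}{r(\sigma+2)} .$$
*If $t<t^*$, then $\sup_{b\le x\le x_n}|\hat q_n(xL)-q(xL)|\to0$ in probability, uniformly over $\mathcal P$. If $t>t^*$, then all estimators $T_n$ satisfy*
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal A}P_F\{|T_n-q(x_nL)|\ge1\}\ge1/2 .$$

For $\varphi=\pi/2$, $\delta=\infty$ and $r=1$ we have $K=1/\pi^2$ and $t^*=1/(2\pi^2)$. This is the horizon stated in the introduction.

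When the class is known, no optimization is needed. Let $S:=S(\varphi,0)$, and on the slit sector $D:=S\setminus(0,b]$ define, with principal branches,
$$\Phi(z):=\frac1\pi\int_1^\infty\arctan\Big(\frac{w}{\sqrt{(tz)^\sigma-b^\sigma}}\Big)\frac{dt}{t^2}. \tag{2.6}$$

**Theorem 2.** *Fix $x>b$, put $z_n:=x-2s/L$, and let*
$$T_n:=\frac{n^{-\kappa(z_n)}}{\pi}\int_0^b q_n(2s+Ly)\Big(\frac{1+z_n}{1+y}\Big)^{r+1}\frac{\operatorname{Im}\,n^{\Phi(y+i0)}}{y-z_n}\,dy,$$
*with $T_n:=0$ if $q_n$ is not finite on the range of integration. Then, uniformly over $\mathcal P$,*
$$T_n-q(xL)=O_P\big(L^{r+4}n^{-\kappa(x)}\big).$$

DISCUSSION:

(1) The estimator is linear in the $\log X_{(k)}$ and involves only $k\ge n^{1-b}e^{-2s}$. The order statistics in the part $\theta<1-b$ of the altHill axis are nearest to the target, yet they cannot improve the exponent.

(2) For $b<x<1$ we have $\kappa(x)>(1-x)/2$, because $P\{xV>1\}>0$. For Pareto data the empirical quantile has relative error of order $n^{-(1-x)/2}$. So in this range extrapolation beats the empirical quantile by a power of $n$, although the quantile lies inside the sample.

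It is natural to ask whether a weaker smoothness assumption would suffice. Let $1=M_0\le M_1\le\cdots$, and let $\mathcal D$ be the class of $F$ for which $q$ is infinitely differentiable on $(C,\infty)$ and
$$|q^{(j)}(u)|\le C\,j!\,M_j^{\,j}\,u^{1-j},\qquad u>C,\quad j\ge0. \tag{2.7}$$

**Theorem 3.** *Fix $x\ge1$. There exist $\eta>0$ and estimators $T_n$ with*
$$\sup_{F\in\mathcal D}P_F\{|T_n-q(xL)|>n^{-\eta}\}\to0$$
*if and only if $(M_j)$ is bounded. In that case $\mathcal D\subset\mathcal A(\varphi,\infty,1,2C)$ for some $\varphi>0$.*

## 3. Proofs

Inequalities involving $n$ are asserted for all sufficiently large $n$, uniformly over the class in question. We use two standard facts (Ransford, 1995, Theorems 3.6.9 and 4.5.4).

*Maximum principle.* Let a function be subharmonic and bounded above on $S$ or on $D$. If its upper limit is at most $0$ at all but finitely many boundary points, counting $\infty$ as a boundary point, then the function is at most $0$.

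*Riesz decomposition.* A finite nonnegative superharmonic function on $S$ is the sum of its greatest harmonic minorant and the Green potential of a positive Radon measure. This measure vanishes on every open set where the function is harmonic.

*Proof of Proposition 1.* Case (a) is immediate and includes the Weibull laws. Fix $\vartheta'\in(\pi/2,\vartheta)$. By Cauchy's estimate, $\ell'(y)\to0$ as $|y|\to\infty$ in $|\arg y|<\vartheta'$.

In case (b), choose $\epsilon>0$ so small that the discs $|y-u/\alpha|\le\epsilon|u|/\alpha$, $\operatorname{Re}u>0$, lie in $|\arg y|<\vartheta'$. For large $|u|$, the map $y\mapsto(u+\ell(y))/\alpha$ is a contraction of this disc into itself, with constant $1/2$. Its iterates starting from $u/\alpha$ converge locally uniformly to a holomorphic function $g$. This function is real for real $u$, solves $\alpha g-\ell(g)=u$, and satisfies $g(u)=u/\alpha+o(|u|)$. Hence $q=g$ for large real $u$.

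In case (c), we have $1-F(e^y)=e^{-\alpha y+\ell(y)}I(y)$, where
$$I(y):=\int_0^\infty\exp\{-\alpha t+\ell(y+t)-\ell(y)\}\,dt .$$
If $|\arg y|<\vartheta'$, the half-line $y+[0,\infty)$ stays in this sector, at distance at least $|y|\sin\vartheta'$ from the origin. So $I$ is holomorphic there for large $|y|$ and tends to $1/\alpha$. Case (b) now applies with $\ell+\log I$.

If $Y$ has a gamma law, then $e^Y$ satisfies (c). The quantile of $Y$ exceeded with probability $e^{-u}$ is therefore a holomorphic function $g(u)\sim u/\alpha$ on a half-plane, and $\log g$ satisfies (2.1).

If $Z$ is standard normal, then $Z^2/2$ has a gamma law. The corresponding quantile of $Z$ is $z(u)=\sqrt{2g(u-\log2)}\sim\sqrt{2u}$, whose real part tends to infinity uniformly on the half-plane. The log quantile functions of the three remaining laws have the forms $\log z$, $c_0+c_1z$ and
$$c_2z^2/2+c_1z+\log\big((1-e^{-c_1z})/c_1\big),$$
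with $c_1,c_2>0$. Each is holomorphic and $O(|u|)$ on a half-plane. □

We prepare the proof of Theorem 1 with a bound on the sampling error.

**Lemma 1.** *With probability tending to one uniformly over $\mathcal P$, the function $g$ in (2.1) belongs to $\mathcal K_n(\varphi,\delta)$.*

*Proof.* For $L^5\le k\le n/e$ put $u_k:=\log(n/k)$ and $\epsilon_k:=L^2k^{-1/2}\le L^{-1/2}$. We claim that, with probability tending to one,
$$U(e^{u_k-\epsilon_k})\le X_{(k)}\le U(e^{u_k+\epsilon_k})\qquad\text{for all such }k. \tag{3.1}$$

Split the indices $1,\dots,n$ into residue classes modulo $m:=\lceil L^2\rceil$, of sizes $n_i\ge n/(2m)$. By the definition of $\beta(m)$ and induction, the observations in one class are within total variation distance $n\beta(m)$ of an iid sample. Recall also that $P\{X_1>U(t)\}\le1/t\le P\{X_1\ge U(t)\}$.

Suppose the upper bound in (3.1) fails. Then some class has at least $kn_i/n$ observations above $U(e^{u_k+\epsilon_k})$, although the expected number is at most $e^{-\epsilon_k}kn_i/n$. Suppose the lower bound fails. Then some class has fewer than $kn_i/n$ observations at or above $U(e^{u_k-\epsilon_k})$, although the expected number is at least $e^{\epsilon_k}kn_i/n$. By Chernoff's binomial bounds and a union bound, (3.1) fails with probability at most
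$$2nm\big(e^{-L^4/(6m)}+n\beta(m)\big)\to0 .$$

Now let $2s\le u\le L-5\log L$ and $k=\lceil ne^{-u}\rceil$. Then $0\le u-u_k\le\epsilon_k\le L^2e^{(u-L)/2}$, so (3.1) gives
$$q(u-2\epsilon_k)\le q_n(u)\le q(u+\epsilon_k).$$
By Cauchy's estimate, $g'=O(L^{r-1})$ on $[2s-1,L]$. Therefore
$$|q_n(u)-g(u)|\le O(L^{r+1})\,e^{(u-L)/2}+Ce^{-\delta(u-1)},$$
which implies (2.5) with $d=\delta$. The other requirements hold once $s\ge C$. □

The next lemma solves the obstacle problem with obstacle $Q$. Writing the solution as an integral of unweighted objects is in the spirit of Buyarov and Rakhmanov (1999). On the positive axis, the Green function of $S$ is
$$G(x,y)=-\log|B_y(x)|,\qquad B_y(z):=\frac{z^{\sigma/2}-y^{\sigma/2}}{z^{\sigma/2}+y^{\sigma/2}} .$$
Note that $|B_y|<1$ on $S$.

**Lemma 2.** *The function $\Lambda:=\operatorname{Re}\Phi$ is harmonic on $D$. It extends continuously to $\bar S\setminus\{0\}$, takes values in $[0,1/2]$, and vanishes on the two boundary rays. Moreover:*

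(a) *$\Lambda=Q$ on $(0,b]$, and $\Lambda(x)=\kappa(x)\ge(1-x)/2$ for positive $x\ge a$. Relation (2.4) holds.*

(b) *There is a positive Radon measure $\mu$ on $(0,b]$ such that $\Lambda(x)=\int G(x,y)\,\mu(dy)$ for all $x>0$.*

*Proof.* The map $\zeta(z):=\sqrt{z^\sigma-b^\sigma}$ sends $D$ conformally onto the right half-plane. It sends the two sides of $[a,b]$ onto the segment $[-iw,iw]$. The function
$$\omega(z):=\frac2\pi\operatorname{Re}\arctan\frac{w}{\zeta(z)}$$
is $1/\pi$ times the angle that this segment subtends at $\zeta(z)$. So $\omega$ is harmonic on $D$, takes values in $[0,1]$, and extends continuously to $\bar S\setminus\{a\}$. It equals $1$ on $(a,b]$, and it equals $0$ on $(0,a)$ and on the boundary rays. By (2.6),
$$\Lambda(z)=\frac12\int_1^\infty\omega(tz)\,\frac{dt}{t^2}. \tag{3.2}$$
Since $tD\subset D$ for $t\ge1$, the first assertions follow from (3.2) and dominated convergence.

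(a) By (2.2), $V^{-\sigma}=b^\sigma+w^2\cot^2\Psi$. For $t>b$ this gives
$$P\{1/V>t\}=\frac2\pi\arctan\frac{w}{\sqrt{t^\sigma-b^\sigma}}=\omega(t).$$
For $a<t\le b$, both $P\{1/V>t\}$ and $\omega(t)$ equal $1$. Hence for positive $x\ge a$,
$$\Lambda(x)=\frac x2\int_x^\infty P\{1/V>t\}\,\frac{dt}{t^2}=\frac12E(1-xV)^+=\kappa(x).$$
Since $EV=1$, this is at least $(1-x)/2$. Since $V\le1/b$, equality holds for $x\le b$. For $0<x<a$, (3.2) gives
$$\Lambda(x)=\frac xa\Lambda(a)=\frac{x(1-a)}{2a}=\delta x .$$
Finally, $\omega(t)\sim(2w/\pi)t^{-\sigma/2}$ as $t\to\infty$, and integration gives (2.4).

(b) We show that $\Lambda$ is superharmonic on $S$. On $S\setminus(0,a]$ the function $\omega$ is continuous. It is harmonic there except on $(a,b]$, where it takes its maximal value, so it is superharmonic. This domain is mapped into itself by $z\mapsto tz$ for $t\ge1$. By (3.2), $\Lambda$ is superharmonic on it too.

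If $\delta<\infty$, it remains to consider the points of $(0,a]$. The function $\Lambda(z)-\delta\operatorname{Re}z$ is harmonic and bounded above on $D$. It is nonpositive on the slit by (a), and on the boundary rays because $\varphi\le\pi/2$. By the maximum principle, $\Lambda(z)\le\delta\operatorname{Re}z$ on $S$. For $x\in(0,a]$, the mean of $\Lambda$ over a small circle centered at $x$ is therefore at most $\delta x=\Lambda(x)$.

The greatest harmonic minorant of $\Lambda$ lies between $0$ and $\Lambda$, so it vanishes by the maximum principle. The Riesz decomposition now gives (b). □

*Proof of Theorem 1, parts (i) and (iii).* Fix $0<\delta'<\delta$. In this proof, a prime marks a quantity computed with $\delta'$ in place of $\delta$. We work on the event of Lemma 1.

The grid for $d$ eventually meets $[\delta',\delta]$, so $\hat d\ge\delta'$. The sets $\mathcal K_n(\varphi,d)$ decrease in $d$. Hence $g$ and every $h\in\mathcal K_n(\varphi,\hat d)$ lie in $\mathcal K_n(\varphi,\delta')$. For such an $h$, put
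$$f(z):=\frac{(h-g)(2s+Lz)}{2s\,(2s+Lz)^r},\qquad z\in S .$$
Then $|f|\le1$ on $S$. Since $b'<1$ and $e^s\le eL$, inequality (2.5) gives
$$|f(y)|\le L^{r+4}n^{-Q'(y)},\qquad 0<y\le b' .$$

Let $\omega_0$ be the harmonic measure of the whole slit $(0,b']$ in $D'$. It is given by the formula for $\omega$ with $b'$ in place of $b$ and $(b')^{\sigma/2}$ in place of $w$. The function
$$\log|f|+L\Lambda'-(r+4)(\log L)\,\omega_0$$
is subharmonic and bounded above on $D'$. By Lemma 2, its upper limit is at most $0$ on the slit and on the boundary rays. So it is nonpositive on $D'$, and by continuity on the slit as well.

On the real axis $\omega_0(z)=O(z^{-\sigma/2})$. By (2.4), there is a constant $c=c(\varphi,\delta')$ with $\omega_0\le c\kappa'$ on $[a',\infty)$. Take $z=x-2s/L$ and use that $\kappa'$ is decreasing. Whenever $z\ge a'$ we obtain
$$|h(xL)-g(xL)|\le2s\,(xL)^r\exp\big\{-\big(L-c(r+4)\log L\big)\kappa'(x)\big\}. \tag{3.3}$$

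We now choose $\delta'$. The root $b$ depends continuously on $a\in[0,1)$, because $EV$ is jointly continuous and strictly monotone in $b$. So as $\delta'\uparrow\delta$ we have $a'\to a<b$, and $V'/V\to1$ uniformly in $\Psi$. Given $\lambda>1$, it follows that $\kappa'(x)\ge\kappa(\lambda x)$ for all $x\ge b$ once $\delta'$ is close enough to $\delta$. By continuity, positivity and (2.4), $\kappa(\lambda x)/\kappa(x)\to1$ as $\lambda\downarrow1$, uniformly in $x\ge b$. We may therefore fix $\delta'$ so that
$$a'<b\qquad\text{and}\qquad\kappa'\ge(1-\epsilon/2)\kappa\ \text{ on }[b,\infty).$$

For $x\ge b$ we also have $|q(xL)-g(xL)|\le Cn^{-\kappa(x)}$. This is trivial for $\delta=\infty$, and otherwise follows from $\delta x\ge\delta a=\kappa(a)\ge\kappa(x)$. Together with (3.3) and $s=o(L^\epsilon)$, this proves (i).

For (iii), fix $0<d_0<\delta$ with $\varphi_0:=\arctan d_0<\varphi$. Eventually $s\ge r$, and the grid contains a point $d\ge d_0$ with $d\le\delta$ and $\arctan d\le\varphi$. On the event of Lemma 1 the selected value is then at least $d_0$. So $g$ and the function realizing $\tilde q_n(xL)$ both restrict to members of $\mathcal K_n(\varphi_0,d_0)$, defined with $s$ in place of $r$.

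The derivation of (3.3) applies with $(\varphi_0,d_0,s)$ in place of $(\varphi,\delta',r)$. Since $s\log L=o(L)$, the error is at most $n^{-\kappa_{\varphi_0,d_0}(x)+o(1)}$. □

For the lower bounds we construct a perturbation that is too small to be detected inside the sample and nearly as large as possible beyond it.

**Lemma 3.** *Given $\epsilon>0$, there are $\eta>0$ and functions $f_n$, holomorphic on $S$ and real on the real axis, with the following properties for large $n$. We have $|f_n(u)|\le|u|^r$ on $S$ and $f_n(0+)=f_n'(0+)=0$. The function $f_n$ is increasing on $[3L,\infty)$. Finally,*
$$|f_n(u)|+|f_n'(u)|\le n^{-\eta-\Lambda(u/L)},\qquad0<u\le3L, \tag{3.4}$$
$$f_n(xL)\ge(xL)^r\,n^{-(1+\epsilon)\kappa(x)},\qquad x\ge b. \tag{3.5}$$

*Proof.* By (2.4), we can choose $\tau>0$ such that $\tau x^{-\sigma/2}\le\epsilon\kappa(x)/2$ for all $x\ge b$. Put $\eta:=\tau3^{-\sigma/2}/6$. Then $\tau x^{-\sigma/2}/2$ is at least $3\eta$ on $(0,3]$. It is at least $1/2+2\eta$ on $(0,x_0]$ for some $x_0\in(0,3)$.

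We first discretize $\mu$. As $N\to\infty$, the continuous functions
$$x\mapsto\int_{[1/N,b]}\min\{G(x,y),N\}\,\mu(dy)$$
increase to $\Lambda(x)$. By Dini's theorem, one of them is at least $\Lambda-\eta/2$ on $[x_0,3]$. Fix this $N$. Partition $[1/N,b]$ into short intervals and move the mass of each interval to its left endpoint. This gives finitely many atoms $y_j$ with masses $\nu_j>0$. Put $\Gamma(x):=\sum_j\nu_jG(x,y_j)$.

The truncated kernel is uniformly continuous on $[x_0,3]\times[1/N,b]$. So for a fine enough partition, $\Gamma\ge\Lambda-\eta$ on $[x_0,3]$. Since $\Gamma\ge0$ and $\Lambda\le1/2$, it follows that
$$\Gamma(x)+\tfrac12\tau x^{-\sigma/2}\ge\Lambda(x)+2\eta,\qquad0<x\le3. \tag{3.6}$$
For $x\ge b$ the function $G(x,\cdot)$ is increasing on $(0,b]$, and mass has only been removed or moved to the left. Hence
$$\Gamma(x)\le\kappa(x),\qquad x\ge b. \tag{3.7}$$

Let $m_j:=\lceil\nu_jL\rceil+1$, and define
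$$f_n(Lz):=(Lz)^r\exp\big(-\tau Lz^{-\sigma/2}\big)\prod_jB_{y_j}(z)^{m_j},\qquad z\in S .$$
Every factor after the first has modulus at most one on $S$. All factors are positive and increasing on $(b,\infty)$. The exponential factor gives the stated behavior at $0$.

Differentiation lowers at most one exponent $m_j$ by one in each term, and $m_j-1\ge\nu_jL$. So for $0<x\le3$,
$$|f_n(xL)|+|f_n'(xL)|\le cL^{r+1}x^{-1-\sigma/2}\,n^{-\Gamma(x)-\tau x^{-\sigma/2}},$$
with $c$ independent of $n$ and $x$. The factor $x^{-1-\sigma/2}n^{-\tau x^{-\sigma/2}/2}$ is bounded, so (3.6) gives (3.4). Finally, $m_j\le(1+\epsilon/2)\nu_jL$ for large $n$. Together with (3.7) and the choice of $\tau$, this gives (3.5). □

**Lemma 4.** *Let $\Delta_n\in C^1[0,\infty)$ with $\Delta_n(0)=0$. Suppose that for some $\eta>0$, uniformly on $[0,3L]$,*
$$|\Delta_n(u)|+|\Delta_n'(u)|=O(n^{-\eta})\min\{1,e^{(u-L)/2}\}.$$
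*Let $\xi_1,\xi_2,\dots$ be iid standard exponential. Then the total variation distance between the laws of $(\xi_i)_{i\le n}$ and $(\xi_i+\Delta_n(\xi_i))_{i\le n}$ tends to zero.*

*Proof.* Multiply $\Delta_n$ by a smooth cutoff that equals $1$ on $[0,2L]$, vanishes on $[2L+1,\infty)$, and has derivative bounded by $2$. Call the product $\Delta$. This changes the second sample with probability at most $ne^{-2L}=1/n$. The function $\Delta$ obeys the same bound as $\Delta_n$, so $|\Delta'|\le1/2$.

At the point $u+\Delta(u)$, the density of $\xi_1+\Delta(\xi_1)$ is $e^{-u}/(1+\Delta'(u))$. Integration by parts gives $E\Delta(\xi_1)=E\Delta'(\xi_1)$. The Kullback–Leibler divergence from the exponential law is therefore
$$E\big[\Delta(\xi_1)-\log(1+\Delta'(\xi_1))\big]=E\big[\Delta'(\xi_1)-\log(1+\Delta'(\xi_1))\big]\le E\Delta'(\xi_1)^2=O(Ln^{-1-2\eta}).$$
Multiply by $n$ and apply Pinsker's inequality. □

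*Proof of Theorem 1, part (ii).* Take $f_n$ from Lemma 3. If $\delta=\infty$, let $\Delta_n:=f_n$. Otherwise let $\Delta_n:=\chi f_n$, where $\chi$ rises smoothly from $0$ on $[0,aL]$ to $1$ on $[aL+1,\infty)$, with $|\chi'|\le2$.

For $u\ge aL$, Lemma 2 gives $n^{-\Lambda(u/L)}\le\min\{1,e^{(u-L)/2}\}$. By (3.4), Lemma 4 applies to $\Delta_n$. The function $u+\Delta_n(u)$ is strictly increasing, on $[0,3L]$ by (3.4) and beyond $3L$ by Lemma 3.

Let $F_0$ and $F_n$ be the laws of $e^{\xi_1}$ and $e^{\xi_1+\Delta_n(\xi_1)}$. Their log quantile functions are $u$ and $u+\Delta_n(u)$. Clearly $F_0\in\mathcal A$. For $F_n$ take $g(u)=u+f_n(u)$, so that $|g(u)|\le2|u|^r$ on $S(\varphi,C)$. The remainder $q-g$ vanishes unless $\delta<\infty$ and $u\le aL+1$. In that case $L\Lambda(u/L)\ge\delta u-\delta-1/2$, and (3.4) gives $|q(u)-g(u)|\le e^{-\delta u}$. Thus $F_n\in\mathcal A$. When $r=1$ we also have $f_n'(u)\to1$ as $u\to\infty$, so $F_n$ has a regularly varying tail.

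The two values of $q(x_nL)$ differ by $f_n(x_nL)$, while the total variation distance between the two samples tends to zero. Under one of the two laws, any estimator therefore errs by at least $f_n(x_nL)/2$ with probability at least $1/2-o(1)$. The assertion follows from (3.5). □

*Proof of Corollary 1.* We have $x_nL=L^{1+2/\sigma+o(1)}$, and (2.4) gives $n^{-\kappa(x_n)}=L^{-K/t+o(1)}$. At $x_n$, the two bounds in Theorem 1 are therefore
$$L^{(r\pm\epsilon)(1+2/\sigma)-(1\mp\epsilon)K/t+o(1)} .$$
For small $\epsilon$, the exponent is negative if $t<t^*$ and positive if $t>t^*$. The bound in Theorem 1(i) is increasing in $x$, which gives the supremum over $[b,x_n]$. □

*Proof of Theorem 2.* The integrand in (2.6) has only a logarithmic singularity, at $tz=a$. So $\Phi$ has continuous boundary values on each side of the slit and on the rays, except possibly at the origin. Moreover $\Phi(\bar z)=\overline{\Phi(z)}$ and $\Phi(z_n)=\kappa(z_n)$. Put
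$$f(z):=g(2s+Lz)\Big(\frac{1+z_n}{1+z}\Big)^{r+1}n^{\Phi(z)-\kappa(z_n)},\qquad z\in D .$$
Then $f(z_n)=g(xL)$, and
$$|f(z)|\le cL^r(1+|z|)^{-1}n^{\Lambda(z)-\kappa(z_n)} .$$

Apply Cauchy's formula to $f$ on $D$ at the point $z_n$. By the last bound, small arcs around $0$ and large arcs contribute nothing in the limit. On the two rays $\Lambda=0$, so they contribute $O(L^rn^{-\kappa(z_n)})$. The values of $f$ on the two sides of the slit are complex conjugates. Hence
$$g(xL)=\frac1\pi\int_0^b\frac{\operatorname{Im}f(y+i0)}{y-z_n}\,dy+O\big(L^rn^{-\kappa(z_n)}\big).$$

Replacing $g$ by $q_n$ in this integral gives $T_n$. On the event of Lemma 1,
$$|q_n(2s+Ly)-g(2s+Ly)|\le L^{r+4}n^{-Q(y)},\qquad0<y\le b,$$
while $|n^{\Phi(y+i0)}|=n^{Q(y)}$ by Lemma 2. As $z_n-b$ stays bounded away from zero, the replacement changes the integral by $O(L^{r+4}n^{-\kappa(z_n)})$. It remains to recall that $\kappa(z_n)\ge\kappa(x)$ and $|q(xL)-g(xL)|\le Cn^{-\kappa(x)}$. □

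*Proof of Theorem 3.* Suppose first that $M:=\sup_jM_j<\infty$. By (2.7), $q$ is real analytic on $(C,\infty)$. Its Taylor series at $u>C$ converges on the disc of radius $u/(2M)$ and is bounded there by $2Cu$. Two such series agree where their discs overlap, because the overlap is convex and contains an interval on which both equal $q$. The discs cover $S(\varphi,C)$ for $\tan\varphi=1/(2M)$, each point $z$ lying in the disc centered at $\operatorname{Re}z$. Hence $\mathcal D\subset\mathcal A(\varphi,\infty,1,2C)$, and Theorem 1(i) gives a polynomial rate.

Now suppose that $M_j\to\infty$, and let $\eta>0$ be given. For $\delta=\infty$ we have $V=\sin^{2/\sigma}\Psi/E\sin^{2/\sigma}\Psi$, which tends to $1$ as $\varphi\downarrow0$. Since $x\ge1$, we can fix $\varphi$ with $\kappa_{\varphi,\infty}(x)<\eta/3$. Take $f_n$ from Lemma 3 for this $\varphi$, with $\delta=\infty$, $r=1$ and $\epsilon=1$. Cauchy's estimate on the disc of radius $u\sin\varphi$ around $u$ gives
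$$|f_n^{(j)}(u)|\le2\,j!\,(\sin\varphi)^{-j}u^{1-j}.$$
Because $M_j\to\infty$, there is a $\lambda\in(0,1/2]$, independent of $n$, such that $2\lambda(\sin\varphi)^{-j}\le M_j^{\,j}$ for all $j$.

The increasing functions $u$ and $u+\lambda f_n(u)$ then both satisfy (2.7). By Lemma 4, the total variation distance between the corresponding samples tends to zero. By (3.5), the two values of $q(xL)$ differ by at least $\lambda n^{-2\eta/3}$, which eventually exceeds $2n^{-\eta}$. So no estimator has error at most $n^{-\eta}$ with probability tending to one under both laws. □

## 4. Concluding Remark

These results are asymptotic and determine the minimax error only up to a factor $n^{o(1)}$ at a fixed $x$. The exponents are small, the funnel (2.5) is generous, and we make no claim about performance at moderate sample sizes. Two questions remain open. The first is whether a single estimator can attain the exact exponent when both $\varphi$ and $\delta$ are unknown. The second concerns sectors wider than a half-plane, for which the comparison with $\delta\operatorname{Re}z$ in Lemma 2 fails.
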